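# The Price of Exploring First in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an initial, reward-free exploration phase can learn about the occupancy measures of a linear Markov decision process, for all policies at once. Known bounds give error $N^{-1/2}$ after $N$ episodes, however rare the event being measured. We show that the optimal error for an event of probability $m$ is
$$m^{1/4}N^{-1/2}+N^{-2/3}$$
when the number of actions $A$ is large, and we determine it for every $A$, up to factors polynomial in the dimension, the horizon and logarithms. Relative accuracy down to probability $\epsilon$ therefore costs $\min\{\epsilon^{-3/2},A/\epsilon\}$ episodes. We then use these estimates against adversarial losses. A learner that freezes its policy features after the initial phase, and afterwards sees only total losses, can obtain $\widetilde O(\min\{\sqrt{AK},K^{3/5}\})$ regret in $K$ episodes. The previous rate with an initial feature estimation phase was $K^{4/5}$.

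## 1 Introduction

Liu, Wei and Zimmert (2023) obtained $\widetilde O(\sqrt K)$ regret in adversarial linear Markov decision processes (MDPs) by treating each policy as an arm of a linear bandit. The feature vector of an arm comes from an estimated occupancy measure. Two choices separate their algorithm from the $K^{4/5}$ algorithm of Kong et al. (2023). The estimates are updated throughout learning, whereas Kong et al. fix them in an initial phase. They are also forced to be valid distributions, as tabular estimates are.

Tabular estimates have a second useful property: rare events are estimated with small error. The linear estimator has no such guarantee, since its error bound (their Lemma 6) does not depend on the event. This suggests a question. *How accurately can an initial phase estimate small occupancies, and what regret does that accuracy allow?* We settle the first part and give new upper bounds for the second.

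**The $m^{1/4}$ rate.** The table omits polynomial factors in the dimension, the horizon and logarithms.

| Task | Error at probability $m$ | Episodes for relative accuracy down to $\epsilon$ |
|---|---|---|
| One policy, run directly | $\sqrt{m/N}+1/N$ | $1/\epsilon$ |
| All policies, earlier bounds free of $A$ | $1/\sqrt N$ | $1/\epsilon^2$ |
| All policies, Theorems 5 and 7 (tight) | $\sqrt{\min\{\sqrt m,Am\}/N}+\min\{N^{-2/3},A/N\}$ | $\min\{\epsilon^{-3/2},A/\epsilon\}$ |

The same rate is optimal for reward-free planning when the best policy has loss $m$. The upper bound rests on a regression whose weights depend on the *next* state (Section 3).

**Regret with frozen features.** Treating feature errors as additive misspecification gives a regret bound of $N+K/\sqrt N$, which is at least $K^{2/3}$. We give a bandit algorithm that tolerates relative errors. It reaches $\min\{\sqrt{AK},K^{3/5}\}$ without observing any state after the initial phase (Section 4). For a fixed number of actions, the optimal rate in $K$ thus does not require updating the features.

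### 1.1 Related Work

**Reward-free exploration.** Wang et al. (2020) and Wagenmaker et al. (2022b) give reward-free algorithms for linear MDPs with $\epsilon^{-2}$ sample complexity. The latter show that, in the worst case, knowing the reward does not improve the dependence on $d$ and $\epsilon$. On our hard instances it does, because the optimal loss is small. The first-order bounds of Wagenmaker et al. (2022a) scale with the largest value of any policy, whereas ours scale with the value of the policy being evaluated.

Our algorithm eliminates hypotheses by Bellman error, following Jiang et al. (2017). It uses Lewis weights (Cohen and Peng, 2015) and a leave-one-out argument in the style of Forster and Warmuth (2002). Variance-weighted regression (Zhou et al., 2021) chooses each weight before the next state is seen. Our test for small $A$ uses the standard combination of a uniform action and low rank, as in the small-loss analysis of Wang et al. (2023).

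**Adversarial linear MDPs.** Polynomial-time $\sqrt K$ algorithms are now known (Liu, Wei and Zhou, 2026; Kulkarni et al., 2026). They observe every trajectory. With no trajectories, exponential dependence on the horizon is unavoidable even in tabular MDPs (Zhuo et al., 2026).

Our bandit problem resembles gap-dependent misspecification, studied for stochastic losses by Liu, Yin and Wang (2023) and Liu et al. (2024). Our solution uses barycentric spanners (Awerbuch and Kleinberg, 2008), the volume barrier of a cone (Güler, 1996), and a bias correction in the spirit of Zimmert and Lattimore (2022). Learning over a small, changing pool of experts appears in Peng and Zhang (2023).

## 2 Preliminaries

**Episodic MDPs.** The state space is countable and split into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. There are $A\ge2$ actions. Policies are deterministic and Markov, and the learner may draw them at random. An adversary fixes losses $\ell_k(s,a)\in[0,1]$ in advance. Let $V^\pi(\ell)=\mathbb E^\pi\sum_h\ell(s_h,a_h)$, and let $L_k$ be the learner's realized total loss in episode $k$.

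**Definition 1 (Regret).** $\mathcal R_K=\mathbb E\sum_kL_k-\min_\pi\sum_kV^\pi(\ell_k)$.

**Occupancy measures.** For a function $f$ on states, write $\mu_h^\pi(f)=\mathbb E^\pi f(s_h)$ and $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$. The map $\operatorname{clip}$ truncates to $[0,1]$. Our rates are expressed through
$$v(m)=\min\{\sqrt m,Am\},\qquad m_\star(N)=\min\{N^{-2/3},A/N\},\qquad \operatorname{err}_N(m)=\sqrt{v(m)/N}+m_\star(N).$$
The ratio $v(m)/m^2$ is decreasing in $m$ and equals $N$ at $m=m_\star(N)$.

### 2.1 Linear MDP

**Definition 2 (Linear MDP).** There are known features $\phi(s,a)\in\mathbb R^d$ and unknown $\psi(s'),\theta_{k,h}\in\mathbb R^d$ such that, for $s\in\mathcal S_h$ and $s'\in\mathcal S_{h+1}$,
$$P(s'\mid s,a)=\phi(s,a)^\top\psi(s'),\qquad \ell_k(s,a)=\phi(s,a)^\top\theta_{k,h}.$$
Moreover $\|\phi\|\le1$, $\|\theta_{k,h}\|\le\sqrt d$ and $\big\|\sum_{s\in\mathcal S_h}|\psi(s)|\big\|\le\sqrt d$, with absolute values taken by coordinate.

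Put $\xi_h^\star(f)=\sum_{s'\in\mathcal S_{h+1}}\psi(s')f(s')$. Then $Pf=\phi^\top\xi_h^\star(f)$ and $\|\xi^\star_h(f)\|\le\sqrt d\,\|f\|_\infty$. The feature of a policy is $\phi^\pi=(\phi_h^\pi)_{h\le H}$, where $\phi_h^\pi=\mathbb E^\pi\phi(s_h,a_h)$.

**Definition 3 (Explore-first learner).** For its first $N$ episodes, the learner observes trajectories and no losses. In each later episode it submits a policy and observes only $L_k$.

## 3 Rate-Optimal Occupancy Estimation

Fix a finite policy class $\Pi$ and a finite class $\mathcal F$ of $[0,1]$-valued functions on states. We want to estimate every $\mu_h^\pi(f)$. The bounds are polynomial in $\log(|\Pi||\mathcal F|)$, so they cover nets of linear policies and losses.

### 3.1 Solution Ideas

Suppose there are $M$ actions and $M$ next states. Action $i$ reaches state $i$ with probability about $m$, and each other state with probability about $1/M$. This pattern fits in dimension $O(\log M)$. There are two ways to estimate the small entries:

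- Playing each action $N/M$ times gives error $\sqrt{mM/N}$.
- Regression uses all $N$ samples but inherits the variance $1/M$ of the other actions. It gives error $1/\sqrt{MN}$.

At $M=m^{-1/2}$, both errors equal $m^{1/4}/\sqrt N$. This is the lower bound.

For the upper bound, consider samples $(\phi_i,s_i')$ and a target $\phi^\top\xi^\star(f)$. The estimator $\sum_iw_i(s_i')f(s_i')$ is unbiased whenever
$$\sum_iw_i(s)\phi_i=\phi\qquad\text{for every }s.$$
We may therefore use a different regression at each next state. Suppose sample $i$ comes from a policy under which some function $u_i$ has mean $O(m)$. This sample rarely lands where $u_i$ is large, so it contributes little noise there. We give it weight proportional to $\sqrt m+u_i(s)$ in the regression at $s$. The term $\sqrt m$ balances the two estimators above.

### 3.2 The Hypothesis Class

Let $\zeta=1/N$, let $\Xi$ be a $\zeta$-net of the ball of radius $\sqrt d$, and put $g_\xi(s,a)=\operatorname{clip}(\phi(s,a)^\top\xi)$. Let $\mathcal F^+$ consist of $\mathcal F$, the zero function, and all $g_\xi(\cdot,\pi(\cdot))$ with $\xi\in\Xi$ and $\pi\in\Pi$.

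A *query* is a triple $(\pi,h,f)\in\Pi\times[H]\times\mathcal F^+$. A *claim* $F$ about it is a sequence $\xi_1,\dots,\xi_{h-1}\in\Xi$. It defines $f_t=g_{\xi_t}(\cdot,\pi(\cdot))$ for $t<h$, $f_h=f$, and $f_t=0$ for $t>h$. Its predicted value is $\operatorname{val}(F)=f_1(s_1)$, and the true answer is $\mu(F)=\mu_h^\pi(f)$.

Let $\mathrm{BE}_t(F)=\mathbb E^\pi|g_{\xi_t}-Pf_{t+1}|(s_t,a_t)$ for $t<h$, and zero otherwise. Telescoping gives
$$|\operatorname{val}(F)-\mu(F)|\le\sum_t\mathrm{BE}_t(F).\tag{1}$$

A *link* is a triple $(t,\xi,u)\in[H-1]\times\Xi\times\mathcal F^+$. It is *correct* if $\|\xi-\xi_t^\star(u)\|\le\zeta$. The algorithm deletes links, and a claim *survives* while all its links $(t,\xi_t,f_{t+1})$ remain. We use two facts.

- **(F1)** Every query has a claim made of correct links, built backwards from layer $h$. Its error is at most $H\zeta$.
- **(F2)** If $F$ survives, so does its prefix $\xi_1,\dots,\xi_{t-1}$, viewed as a claim about $(\pi,t,f_t)$. The two have the same predicted value.

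### 3.3 Testing Links

For a failure probability $\delta$ and a large constant $C$, let
$$\beta=\big\lceil C\big(dH\log(2dHN)+\log(|\Pi||\mathcal F|/\delta)\big)\big\rceil.$$
A test takes a distribution $q$ over claims, a layer $t$, parameters $m,\eta\in(0,1]$ and a sample size $n\le N$. It draws $F_1,\dots,F_n$ independently from $q$. We use Test I if $v(m)=\sqrt m$, and Test II otherwise.

The *Lewis weights* of nonzero vectors $x_0,\dots,x_n$ are the unique positive numbers satisfying
$$\tau_i^2=x_i^\top\Big(\sum_jx_jx_j^\top/\tau_j\Big)^{+}x_i.\tag{2}$$
For existence and uniqueness see Cohen and Peng (2015), with $p=1$. Taking a trace gives $\sum_i\tau_i\le d$.

**Test I.** Let $\gamma=\sqrt m$, and let $\mathcal N$ be a $\zeta/(N\sqrt d)$-net of the unit ball that omits $0$. Run the policy of $F_i$, and record its layer-$t$ feature $\phi_i$ and next state $s_i'$. Let $x_i\in\mathcal N$ be nearest to $\phi_i$, and let $u_i$ be the function $f_{t+1}$ of $F_i$.

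For each $(x_0,u_0)\in\mathcal N\times\mathcal F^+$, compute the weights (2), and skip the pair if $\tau_0>\gamma/4$. For $0\le i,j\le n$, define
$$\omega_i(s)=\gamma+u_i(s),\qquad y_i(s)=\sqrt{\omega_i(s)/\tau_i}\;x_i,\qquad R_{ij}(s)=y_i(s)^\top\Big(\sum_{l=0}^ny_l(s)y_l(s)^\top\Big)^{+}y_j(s).$$
For $i\ge1$, define
$$w_i(s)=\frac{R_{0i}(s)}{1-R_{00}(s)}\sqrt{\frac{\omega_i(s)\tau_0}{\omega_0(s)\tau_i}},\qquad Y_i=w_i(s_i')u_0(s_i').$$
Put $\lambda=\eta\gamma/(8\tau_0)$ and $\mathrm{rad}=\lambda\sum_iY_i^2+\beta/\lambda$. Delete every link $(t,\xi,u_0)$ with $|x_0^\top\xi-\sum_iY_i|>\mathrm{rad}+2\zeta$.

**Test II.** Follow the policy of $F_i$ to layer $t$, take a uniform action there, and record the transition $(s^{(i)},a^{(i)},s_i')$. For $\xi',\xi''\in\Xi$, let $E_{\xi',\xi''}$ be the set of pairs where $g_{\xi'}-g_{\xi''}>\eta(g_{\xi'}+g_{\xi''})$. Write $\sum_E$ for a sum over the samples in $E$. Delete $(t,\xi,u)$ if one of these sets $E$ satisfies
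$$\Big|\sum_E\big(u(s_i')-g_\xi(s^{(i)},a^{(i)})\big)\Big|>\frac\eta2\sum_Eg_\xi(s^{(i)},a^{(i)})+\frac{4\beta}\eta.$$

**Lemma 4.** *Suppose every claim in the support of $q$ has $\mu_l^\pi(f_l)\le5m$ for all layers $l$. There is an event $\mathcal E$, of probability at least $1-e^{-\beta/2}$, on which the test deletes no correct link. For $F\sim q$ independent of the data,*
$$\mathbb E\big[\mathbb I\{\mathcal E,\ F\text{ survives}\}\,\mathrm{BE}_t(F)\big]\le12\eta m+\frac{70\beta d\,v(m)}{\eta mn}+5\zeta.$$

The proof is in Appendix A.1.

### 3.4 Algorithm: Eliminating Conflicts

Lemma 4 controls a random claim. To control all claims, we repeatedly sample from the disagreements that remain.

> **Algorithm 1.** Let $n=\lfloor N/(H\beta^2)\rfloor$, $\kappa_0=10^7\beta dH^2$ and $e_m=\sqrt{\kappa_0v(m)/n}$.
>
> For levels $m=1,\frac12,\frac14,\dots$, while $e_m\le m/8$, repeat the following round $\beta$ times.
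>
> 1. Call two surviving claims about one query a *conflict* if their predicted values are at most $4m$ and differ by more than $e_m$. Skip the round if there is no conflict.
> 2. Let $q$ be the law of a uniform member of a uniform conflict.
> 3. Run the test on each layer $t<H$, with fresh episodes and $\eta=e_m/(1000Hm)$.
>
> For each query, output $\hat\mu_h^\pi(f)=\operatorname{val}(F)$ for any surviving claim $F$ about it.

The proofs of the next three results are in Appendices A.2 and A.3.

**Theorem 5.** *Algorithm 1 uses at most $N$ episodes. For some $\kappa=O(dH^3\beta^3)$, with probability at least $1-\delta$,*
$$|\hat\mu_h^\pi(f)-\mu_h^\pi(f)|\le\operatorname{err}_{N/\kappa}\big(\mu_h^\pi(f)\big)\qquad\text{for all }\pi\in\Pi,\ h\in[H],\ f\in\mathcal F.$$

**Corollary 6.** *Each of the following holds with probability at least $1-\delta$.*

*(a) Let $\eta,\epsilon\in(0,1]$. If $N\ge8\kappa\eta^{-2}\min\{\epsilon^{-3/2},A/\epsilon\}$, then all estimates satisfy*
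$$|\hat\mu_h^\pi(f)-\mu_h^\pi(f)|\le\eta\,\mu_h^\pi(f)+\epsilon.\tag{3}$$

*(b) After $N$ reward-free episodes, one can output for every linear loss $\ell$ a policy whose excess loss is at most $\operatorname{err}_{N/\kappa'}(\min_\pi V^\pi(\ell))$, where $\kappa'=\operatorname{poly}(d,H,\log(N/\delta))$.*

**Theorem 7.** *Let $A\ge2$, $N\ge2$ and $m\in[0,1/64]$. For every learner that explores for $N$ episodes and is then given a loss, there are a linear MDP with $H=2$ and $d=O(\log N)$, and a linear loss with optimal value $m$, on which the learner's policy has excess loss at least $\operatorname{err}_N(m)/200$ with probability at least $1/3$. On the same family, no estimator guarantees the bound of Theorem 5 with probability above $2/3$ if its right side is replaced by $c\operatorname{err}_N(\mu_h^\pi(f))$, for a small constant $c>0$.*

In particular, when a zero-loss policy exists, reward-free planning to accuracy $\epsilon$ takes $\min\{\epsilon^{-3/2},A/\epsilon\}$ episodes, up to the factors above. On the hard family, $O(1/\epsilon)$ episodes suffice if the loss is given first.

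## 4 Regret Minimization with Frozen Features

Let $\Gamma=C_0dH\log K$ for a large constant $C_0$. We may assume that $K$ exceeds any fixed power of $\Gamma$, since otherwise $\mathcal R_K\le HK$ proves Theorem 9. Set
$$\sigma=\Gamma^{-5},\qquad\rho=\Gamma^{-7},\qquad\alpha=\Gamma^{-8},\qquad B=\Gamma^{18}\min\{\sqrt{AK},K^{3/5}\}.$$

### 4.1 The Frozen Features

Let $\Theta$ be a $K^{-4}$-net of the unit ball. Let $\Pi$ consist of the policies that play $\arg\min_a\phi(s,a)^\top w_h$ on layer $h$, with $w_h\in\Theta$ and ties broken by index. Let $\mathcal F$ consist of the functions
$$s\mapsto\operatorname{clip}\Big(\tfrac12\big(\phi(s,\pi(s))-\phi(s,\pi'(s))\big)^\top\xi\Big),\qquad\pi,\pi'\in\Pi,\ \xi\in\Theta.$$
Both classes have logarithmic size $O(dH\log K)$. They refer only to features, so they make sense in every linear MDP with the same $d,H,A$.

Run Algorithm 1 with $\delta=1/K$, for long enough to obtain (3) with
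$$\eta=\frac{\alpha}{32H},\qquad\epsilon=\frac{\alpha B}{64\sqrt dH^2K}.$$
Choose any linear MDP whose occupancy measures satisfy (3) for these estimates. The true MDP is one such choice. We call the chosen MDP the *surrogate*, mark its expectations with a tilde, and freeze the vectors $z_\pi=(1,\tilde\phi^\pi)$.

An *affine function* is a linear form in $z_\pi$. Its *slope* is the norm of its coefficient on $\tilde\phi^\pi$. For $W$ positive on $\Pi$, let $\|G\|_W=\max_{\pi\in\Pi}|G(\pi)|/W(\pi)$. The next lemma, proved in Appendix B.1, says that cumulative losses are nearly affine in each of these norms.

**Lemma 8.** *Assume (3). Let $W$ be affine with slope at most $K^2$ and $W\ge B$ on $\Pi$. For a set $I$ of episodes, put $G(\pi)=\sum_{k\in I}(V^\pi(\ell_k)-L_k)$. There is an affine $\tilde G$ with slope at most $K^{3/2}$ such that*
$$\|G-\tilde G\|_W\le\alpha\big(1+\|\tilde G\|_W\big).$$

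### 4.2 Algorithm: Bandits over a Small Pool

The algorithm maintains an affine function $W$. Up to a known offset, $W(\pi)$ is a lower bound on how far $\pi$ trails the learner. Errors proportional to $W$ can be absorbed by shrinking $W$ slightly at each update.

Let $D\le dH+1$ be the dimension of the span of $\{z_\pi\}_{\pi\in\Pi}$. Given $W$, put $y_\pi=z_\pi/W(\pi)$. Let $\mathcal Y$ be the convex hull of these points, which has dimension $D-1$, and let $\bar y$ be its centroid.

Choose $\pi_1,\dots,\pi_D\in\Pi$ so that $y_{\pi_1},\dots,y_{\pi_D}$ span a parallelepiped of maximum volume. By Cramer's rule, every affine $U$ satisfies
$$\|U\|_W\le D\max_{i\le D}|U(y_{\pi_i})|.\tag{4}$$
By Lemma 12, there is $y'\in\mathcal Y$ with
$$\bar y=\frac1{D^2}\sum_{i=1}^Dy_{\pi_i}+\Big(1-\frac1D\Big)y'.\tag{5}$$
By Carathéodory's theorem, $y'$ is a convex combination of at most $D$ points $y_\pi$. Their policies, together with $\pi_1,\dots,\pi_D$, form the *pool*.

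> **Algorithm 2.** Compute the frozen features and set $W\equiv B$. Repeat the following epoch.
>
> 1. Compute the pool, and start a new copy of Exp3.P on it.
> 2. In each episode, *force* $\pi_i$ with probability $p_i=\alpha B/(DW(\pi_i))$, for $i\le D$. Otherwise let Exp3.P play and update. Summing over the episodes of this epoch, maintain
> $$\hat x_i=\frac1{W(\pi_i)}\sum_k\Big(\frac{\mathbb I\{\pi_i\text{ forced in episode }k\}}{p_i}-1\Big)L_k.$$
> 3. End the epoch when $\max_i\hat x_i\ge\sigma$. Let $\hat G$ minimize $\max_i|\hat G(y_{\pi_i})-\hat x_i|$ among affine functions of slope at most $K^{3/2}$.
> 4. Replace $W$ by $(1-\rho)W+\hat G+B$. If $\min_\Pi W<B$, play arbitrarily from then on.

### 4.3 Regret Guarantee

**Theorem 9.** *Algorithm 2 is an explore-first learner with*
$$\mathcal R_K\le\operatorname{poly}(d,H,\log K)\cdot\min\{\sqrt{AK},\,K^{3/5}\}.$$
*The length of its initial phase obeys the same bound.*

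The proof is in Appendix B.2. Exp3.P compares actual losses, so feature errors do not affect it. No pool member gains much on the learner, and an epoch ends only when one of them falls behind. By (5), the centroid then falls behind too. This shrinks a volume that is bounded below, so there are only polylogarithmically many epochs in $K$.

## 5 Conclusion

We determined how accurately an initial phase can estimate occupancy measures in a linear MDP, as a function of the sample size, the number of actions and the probability being estimated. The resulting features support $\min\{\sqrt{AK},K^{3/5}\}$ regret with no further state observations.

Neither algorithm is computationally efficient, and the polynomial in Theorem 9 has large degree. Theorem 7 shows that guarantee (3) cannot be obtained at a better rate in $\epsilon$ and $A$. It does not show that every explore-first learner needs (3), so the optimal regret exponent for large $A$ remains between $1/2$ and $3/5$.

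## Appendix A. Omitted Details in Section 3

### A.1 Analysis of the Tests

**Proof of Lemma 4 for Test I.**

*The weights.* For each $s$, the matrix $R(s)$ is an orthogonal projection, so $\sum_jR_{ij}^2=R_{ii}$ and $R_{0i}^2\le R_{00}R_{ii}$. Since $\omega_l\ge\gamma$, equation (2) gives
$$R_{ii}(s)\le\omega_i(s)\tau_i/\gamma.\tag{6}$$
Suppose $\tau_0\le\gamma/4$. As $\omega_i\le2$, we get $R_{00}\le1/2$ and $|w_i(s)|\le4\tau_0/\gamma\le1$. Rearranging the identity $y_0=\sum_{i=0}^nR_{0i}y_i$ gives $\sum_{i\ge1}w_i(s)x_i=x_0$ for every $s$.

*Validity.* Condition on all $F_i$ and $\phi_i$. This fixes $\lambda$ and the functions $w_i$, and the $s_i'$ remain independent. Moreover,
$$\sum_i\mathbb EY_i=\sum_i\phi_i^\top\xi_t^\star(w_iu_0)=x_0^\top\xi_t^\star(u_0)+\sum_i(\phi_i-x_i)^\top\xi_t^\star(w_iu_0).$$
The last sum has absolute value at most $\zeta$.

We have $|\lambda Y_i|\le1/2$, and $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Hence $\mathbb E\exp\big(\pm\lambda\sum_i(Y_i-\mathbb EY_i)-\lambda^2\sum_iY_i^2\big)\le1$. By Markov's inequality, except with probability $2e^{-\beta}$,
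$$\Big|\sum_iY_i-x_0^\top\xi_t^\star(u_0)\Big|\le\mathrm{rad}+\zeta.$$
Let $\mathcal E$ be the event that this holds for all pairs that are not skipped. A union bound gives the stated probability.

On $\mathcal E$, correct links remain. A surviving link $(t,\xi,u_0)$ satisfies $|x_0^\top(\xi-\xi^\star_t(u_0))|\le2\,\mathrm{rad}+3\zeta$. Therefore, whenever $\phi(s,a)$ rounds to $x_0$ and $\tau_0\le\gamma/4$,
$$|g_\xi-Pu_0|(s,a)\le2\,\mathrm{rad}+5\zeta.\tag{7}$$

*Power.* For the analysis, draw a further independent sample $(F_0,\phi_0,s_0')$, and take $(x_0,u_0)$ from it. By (7), the expectation in the lemma is at most
$$\Pr(\tau_0>\gamma/4)+2\,\mathbb E\big[\mathrm{rad}\cdot\mathbb I\{\tau_0\le\gamma/4\}\big]+5\zeta.\tag{8}$$
The $n+1$ samples are exchangeable, and $\tau$ and $R$ treat them symmetrically. Thus $\mathbb E\tau_0\le d/n$, which gives
$$\Pr(\tau_0>\gamma/4)\le\frac{4d}{\gamma n},\qquad\mathbb E\frac\beta\lambda\le\frac{8\beta d}{\eta\gamma n}.$$
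When $\tau_0\le\gamma/4$, the inequality $u_0^2\le\omega_0$ gives
$$\lambda\sum_iY_i^2\le\frac{\eta\gamma}2\sum_{i\ne0}\frac{\omega_i(s_i')}{\tau_i}R_{0i}(s_i')^2.$$
Average over which sample has index $0$. The expectation of the last sum equals
$$\frac1{n+1}\mathbb E\sum_i\frac{\omega_i(s_i')}{\tau_i}\sum_{j\ne i}R_{ji}(s_i')^2\le\frac1{n+1}\mathbb E\sum_i\frac{\omega_i(s_i')}{\tau_i}R_{ii}(s_i')\le\frac{\mathbb E\,\omega_1(s_1')^2}\gamma,$$
where the last step is (6). By assumption, $\mathbb E\,\omega_1(s_1')^2\le2\gamma^2+2\,\mathbb Eu_1(s_1')\le12m$.

So (8) is at most $12\eta m+20\beta d/(\eta\gamma n)+5\zeta$. Finally, $1/\gamma=v(m)/m$. ∎

**Proof of Lemma 4 for Test II.**

*Coverage.* Let $\nu$ be the law of a sampled state-action pair. For $t\ge2$, take the Lewis weights $\tau_F$ of the vectors $x_F=q(F)\phi^{\pi_F}_{t-1}$, where $\pi_F$ is the policy of $F$. These vectors are nonzero on the support of $q$.

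With $\Lambda=\sum_Fx_Fx_F^\top/\tau_F$, we have $x_F=\sum_{F'}(x_F^\top\Lambda^+x_{F'}/\tau_{F'})\,x_{F'}$. Each coefficient is at most $\tau_F$ in absolute value. Pairing with $\psi(s)$ and accounting for the uniform action shows that, for every $Z\ge0$,
$$\mathbb E^{\pi_F}Z(s_t,a_t)\le A\,c_F\,\nu(Z),\qquad c_F=\tau_F/q(F),\qquad\mathbb E_qc_F\le d.\tag{9}$$
For $t=1$, this holds with $c_F=1$.

*Validity.* Let $\mathcal E$ be the event that, for every $u\in\mathcal F^+$ and $E=E_{\xi',\xi''}$, with $Z=(g_{\xi'}-g_{\xi''})\mathbb I_E$,
$$\Big|\sum_E\big(u(s_i')-Pu\big)\Big|\le\frac\eta2\sum_EPu+\frac{2\beta}\eta,\qquad n\,\nu(Z)\le2\sum_iZ(s^{(i)},a^{(i)})+2\beta.$$
The first inequality is Bernstein's. The second follows from $\mathbb Ee^{-Z}\le e^{-\nu(Z)/2}$. A union bound gives the stated probability. Correct links remain on $\mathcal E$, because $n\zeta\le1$.

*Power.* Let $g$ come from a surviving link, and $g'$ from a correct link with the same $u$. Both pass the test on $E=\{g-g'>\eta(g+g')\}$, so
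$$\sum_E(g-g')\le\frac\eta2\sum_E(g+g')+\frac{8\beta}\eta\le\frac12\sum_E(g-g')+\frac{8\beta}\eta.$$
Hence $Z=(g-g')\mathbb I_E$ has $\nu(Z)\le34\beta/(\eta n)$. The same holds for the function $Z'$ obtained by exchanging $g$ and $g'$.

Now $|g-Pu|\le\zeta+\eta(g+g')+Z+Z'$. For the layer-$t$ link of $F$, the assumption gives $\mathbb E^{\pi_F}(g+g')\le10m+\zeta$. By (9),
$$\mathrm{BE}_t(F)\le10\eta m+2\zeta+68Ac_F\beta/(\eta n).$$
Average over $F$ and use $A=v(m)/m$. ∎

### A.2 Analysis of the Elimination Algorithm

**Proof of Theorem 5.** If no level runs, then $N\le\kappa$ for a suitable constant in $\kappa$, and the bound is trivial. At a level that runs, $v(m)\ge m\ge e_m$, so $e_m\ge\kappa_0/n\ge\kappa_0\zeta$. Hence there are at most $1+\log_2N\le\beta$ levels, and at most $H\beta^2n\le N$ episodes.

We show by induction that, after level $m$, all correct links remain and every surviving claim satisfies
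$$\min\{\operatorname{val}(F),\mu(F)\}\le2m\quad\Longrightarrow\quad|\operatorname{val}(F)-\mu(F)|\le2e_m.\tag{10}$$

For $m<1$, the previous level shows that a surviving claim with $\min\{\operatorname{val}(F),\mu(F)\}\le4m$ has error at most $2e_{2m}\le m/2$. By (F2), the assumption of Lemma 4 holds for every claim in a conflict. For $m=1$ it holds trivially.

Summed over layers, the bound of Lemma 4 is at most $0.012e_m+0.007e_m+5H\zeta\le e_m/50$. By (1) and Markov's inequality, the probability that all events $\mathcal E$ of the round hold and $F\sim q$ survives with error above $e_m/2$ is at most $1/25$.

Every conflict has a member with error above $e_m/2$. So the expected number of conflicts, counted only while the events $\mathcal E$ hold, is multiplied by at most $2/25$ in each round. There are at most $e^{\beta/4}$ claims. The probability that these events hold and a conflict outlasts $\beta$ rounds is thus at most $e^{\beta/2}(2/25)^\beta\le e^{-\beta}$.

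Suppose no conflict remains, and let $F$ satisfy the premise of (10). Both $F$ and the claim from (F1) have predicted value at most $5m/2+H\zeta\le4m$. These values therefore differ by at most $e_m$, which proves (10). The total failure probability is at most $Ne^{-\beta/2}+\beta e^{-\beta}\le\delta$.

For a query with true answer $\mu$, apply (10) at the smallest completed level $m$ with $\mu\le2m$.

- If this is not the last level, then $m<\mu$, and the error is at most $2\sqrt{\kappa_0v(\mu)/n}$.
- If it is the last, the error is at most $m$. Also $e_{m/2}>m/16$, which gives $v(m)/m^2>n/(256\kappa_0)$, that is, $m<m_\star(n/(256\kappa_0))$.

Both cases give the theorem with $\kappa=O(\kappa_0H\beta^2)$. ∎

**Proof of Corollary 6.** (a) Put $N'=N/\kappa\ge8\eta^{-2}v(\epsilon)/\epsilon^2$. Monotonicity of $v(m)$ and $v(m)/m^2$ gives $\sqrt{v(m)/N'}\le\frac\eta2\max\{m,\epsilon\}$. Also $m_\star(N')\le\epsilon/4$.

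(b) Use the policy class of Lemma 11 with $r=1/N$, and the functions $g_\xi(\cdot,\pi(\cdot))$. Round the loss vectors to $\Xi$ and add the estimates over layers. This estimates each $V^\pi$ within $\operatorname{err}_{N'}(V^\pi)$, where $N'=N/\operatorname{poly}(d,H,\log(N/\delta))$.

Output the minimizer of the estimates. Let $x$ be its excess over the optimal value $V^\star$. Lemma 11 and subadditivity of $\sqrt v$ give
$$x\le2\operatorname{err}_{N'}(V^\star)+2\sqrt{v(x)/N'}+4dH^3/N.$$
Either the middle term is at most $x/2$, or $x\le m_\star(N'/16)$. Each case gives the claim. ∎

### A.3 The Lower Bound

**Proof of Theorem 7.** Put $\bar m=\max\{m,m_\star(N)\}$ and $X=v(\bar m)/\bar m=\min\{A,\bar m^{-1/2}\}$. Let
$$M=\max\{1,\lfloor X/2\rfloor\},\qquad\Delta=\tfrac1{100}\sqrt{v(\bar m)/N}.$$
Then $X/4\le M\le X$, $2M\le A$ and $Mm\le1/8$. Also
$$\operatorname{err}_N(m)/200\le\Delta\le\bar m/100\le1/(100M).$$
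Choose words $z_1,\dots,z_M\in\{0,1\}^b$ at pairwise Hamming distance at least $b/4$. Taking the shorter of a Hadamard code and a Gilbert–Varshamov code gives $b\le2M$ and $b=O(\log 2M)=O(\log N)$.

*Transitions.* The $d=2b+2$ coordinates are symbols $(l,y)\in[b]\times\{0,1\}$ and $c\in\{0,1\}$, with unit vectors $\mathbf e_{(l,y)}$ and $\mathbf e_c$. The first action is a pair $(i,c)\in[M]\times\{0,1\}$, with feature
$$\frac1{2b}\sum_l\mathbf e_{(l,z_i(l))}+\frac12\mathbf e_c.$$
The second layer has states $1,\dots,M$ and a sink. In the instance indexed by $(i^\star,c^\star)$, each coordinate of $\psi$ is a probability distribution:

- Symbol $(l,y)$ puts mass $\mathbb I\{z_j(l)\ne y\}/M$ on state $j$.
- Symbol $c$ puts mass $2m+2\Delta\,\mathbb I\{j=i^\star,c\ne c^\star\}$ on state $j$.

The remaining mass goes to the sink. The norm conditions hold, the sink always has probability at least $1/4$, and
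$$P(j\mid i,c)=\frac{\operatorname{dist}(z_i,z_j)}{2bM}+m+\Delta\,\mathbb I\{j=i^\star,c\ne c^\star\}.$$

*Losses.* At state $j$, action $l\in[b]$ has feature $\mathbf e_{(l,z_j(l))}$. The sink has feature $\mathbf e_0$. Spare actions duplicate existing ones. The first layer has zero loss, and the second has loss vector $\sum_l\mathbf e_{(l,z_{i^\star}(l))}$.

Every action at state $i^\star$ costs $1$, and every other state has a free action. So the optimal value is $m$, attained by $(i^\star,c^\star)$. Any other first action has excess loss at least $\min\{\Delta,1/(8M)\}=\Delta$.

*Indistinguishability.* Let $\mathbb P_0$ be the law of the exploration when the $\Delta$ term is removed. Choose $i^\star$ so that its two actions are played at most $N/M$ times in $\mathbb P_0$-expectation. For either $c^\star$, the chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{i^\star,c^\star})\le\frac NM\cdot\frac{\Delta^2}{m+\Delta}+12NM\Delta^2.$$
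If $m=\bar m$, the first term is at most $10^{-4}X/M$. Otherwise $\Delta=\bar m/100$ and $N\bar m=X$, so it is at most $N\Delta/M\le0.04$. The second term is at most $0.0012$, since $Mv(\bar m)\le1$. By Pinsker's inequality, the total variation distance is below $1/6$.

The loss does not reveal $c^\star$. Under $\mathbb P_0$, the output starts with $(i^\star,c^\star)$ with probability at most $1/2$ for one value of $c^\star$. On that instance the learner fails with probability at least $1/3$.

For estimation, let $\Pi$ range over the first actions and $\mathcal F$ over the indicators of states. Actions $(i^\star,0)$ and $(i^\star,1)$ reach $i^\star$ with probabilities $m$ and $m+\Delta$, in some order. Estimating both with error below $\Delta/2$ identifies $c^\star$. Since $\operatorname{err}_N(m+\Delta)=O(\Delta)$, the second assertion follows. ∎

## Appendix B. Omitted Details in Section 4

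### B.1 Transferring Losses to the Surrogate

**Proof of Lemma 8.** Apply Lemma 11 to $W$ in the surrogate. It gives $\bar\pi\in\Pi$ whose gap is at most $1/H$ at every state.

In the true MDP, the action-value function of $\bar\pi$ for the loss $\sum_{k\in I}\ell_k$ is $\phi^\top q_h$, with $\|q_h\|\le\sqrt dHK$. Put $\mathrm{adv}_h(s,a)=(\phi(s,a)-\phi(s,\bar\pi(s)))^\top q_h$. Telescoping gives $G(\pi)=G(\bar\pi)+\sum_h\mathbb E^\pi\mathrm{adv}_h$. Define
$$\tilde G(\pi)=G(\bar\pi)+\sum_h\tilde{\mathbb E}^\pi\mathrm{adv}_h.$$
The surrogate expectation of a function of $s_h$ is linear in $\tilde\phi^\pi_{h-1}$. So $\tilde G$ is affine, with slope at most $2dH^{3/2}K\le K^{3/2}$.

Let $T=\|\tilde G\|_W$. Since $|\tilde G|\le K^{3/2}$, we have $T\le K/2$. The functions $TW\pm\tilde G$ are nonnegative on $\Pi$ and have slope at most $K^3$. By Lemma 11, $|\tilde G|\le TW+1$ on all policies.

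Fix $\pi\in\Pi$ and $h$. Let $\pi^\pm$ follow $\pi$ before layer $h$ and $\bar\pi$ after it. On layer $h$, it follows $\pi$ where $\pm\mathrm{adv}_h(s,\pi(s))>0$, and $\bar\pi$ elsewhere. The gap decomposition in Lemma 11 gives $W(\pi^\pm)\le W(\pi)+1$. Hence
$$\tilde{\mathbb E}^\pi|\mathrm{adv}_h|=\tilde G(\pi^+)-\tilde G(\pi^-)\le4(1+T)W(\pi).$$

Both MDPs satisfy (3), so $|\mu_h^\pi(f)-\tilde\mu_h^\pi(f)|\le4\eta\tilde\mu_h^\pi(f)+4\epsilon$ for $f\in\mathcal F$. The positive and negative parts of $\mathrm{adv}_h(\cdot,\pi(\cdot))$ are each within $K^{-2}$ of a function in $2\|q_h\|\mathcal F$. Summing over both parts and all layers,
$$|G(\pi)-\tilde G(\pi)|\le16H\eta(1+T)W(\pi)+16\sqrt dH^2K\epsilon+1\le\alpha(1+T)W(\pi).\qquad∎$$

### B.2 Regret Analysis

Within an epoch, let $G$ be the sum in Lemma 8 over the episodes so far, and put $x(\pi)=G(\pi)/W(\pi)$.

**Lemma 10.** *With probability at least $1-1/K$, at all times in all epochs,*
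$$|\hat x_i-x(\pi_i)|\le\alpha\ \text{ and }\ x(\pi_i)\le\sigma+2\alpha\ \text{ for }i\le D,\qquad x(\pi)\ge-4\alpha\ \text{ for }\pi\text{ in the pool}.$$

**Proof.** Each concentration bound below is taken with a union bound over epochs, end times and pool members.

The difference $\hat x_i-x(\pi_i)$ is a martingale with increments at most $DH/(\alpha B)$. Azuma's inequality bounds it by $O(DH\sqrt{K\log K}/(\alpha B))\le\alpha$. Before the last episode of an epoch, $\hat x_i<\sigma$. One episode changes $x(\pi_i)$ by at most $H/B\le\alpha$. This proves the first two bounds.

For the third, imagine that a total loss $L_k^\pi$ is drawn for each pool policy before episode $k$. Over unforced episodes, $\sum(L_k^\pi-L_k)\ge-O(H\sqrt{DK\log K})$ by Lemma 13. The variable $\mathbb I\{k\text{ forced}\}(L_k^\pi-L_k)$ has conditional mean $\sum_ip_i(V^\pi(\ell_k)-V^{\pi_i}(\ell_k))$. Two further applications of Azuma's inequality give
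$$G(\pi)\ge\sum_ip_i\big(G(\pi)-G(\pi_i)\big)-\alpha B.$$
Here $\sum_ip_i\le\alpha$ and $\sum_ip_iG(\pi_i)=\frac{\alpha B}D\sum_ix(\pi_i)\le\alpha B$. So $G(\pi)\ge-4\alpha B\ge-4\alpha W(\pi)$. ∎

**Proof of Theorem 9.** Assume (3) and the event of Lemma 10. Their failure adds at most $2H$ to the regret. Let $W_j$ be the value of $W$ in epoch $j$. For $j\le\sqrt K$, its slope is at most $K^2$. We show below that this range includes every epoch.

*One epoch.* Suppose $W=W_j\ge B$ on $\Pi$. Let $\tilde G$ come from Lemma 8, and put $T=\|\tilde G\|_W$. By (4) and Lemma 10, $T\le D(\sigma+2\alpha+\alpha(1+T))$. So throughout the epoch,
$$T\le2D\sigma,\qquad\|G-\tilde G\|_W\le2\alpha.\tag{11}$$
At its end, $\tilde G$ fits the $\hat x_i$ within $3\alpha$, and hence so does $\hat G$. By (4), both $\|\hat G-\tilde G\|_W$ and $\|\hat G-G\|_W$ are at most $8D\alpha\le\rho$. With $U=\tilde G-2\rho W$, we obtain on $\Pi$
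$$W+U+B\le W_{j+1}\le W+G+B.\tag{12}$$
Since $\|U\|_W\le3D\sigma<1$, this gives $W_{j+1}\ge B$.

Every pool policy has $\tilde G(y_\pi)\ge-6\alpha$. The policy that ended the epoch has $\tilde G(y_{\pi_i})\ge\sigma-3\alpha$. By (5),
$$U(\bar y)\ge\frac{\sigma-3\alpha}{D^2}-6\alpha-2\rho\ge\frac\sigma{2D^2}.$$

*The number of epochs.* Let $\operatorname{Vol}(W)$ be the $D$-dimensional volume of $\{z\in\operatorname{cone}\{z_\pi\}_{\pi\in\Pi}:W(z)\le1\}$. Integrate along rays, and use $(1+u)^{-D}\le1-Du+2D^2u^2$ for $|u|\le1/(10D)$. This gives
$$\frac{\operatorname{Vol}(W_{j+1})}{\operatorname{Vol}(W_j)}\le\mathbb E_{y\sim\mathrm{Unif}(\mathcal Y)}(1+U(y))^{-D}\le1-\frac\sigma{2D}+18D^4\sigma^2\le1-\Gamma^{-6}.$$
By (12), $W_j\le jB+HK\le K^2W_1$ on $\Pi$. Hence $\operatorname{Vol}(W_j)\ge K^{-2D}\operatorname{Vol}(W_1)$. The number $J$ of epochs is therefore at most $1+2D\Gamma^6\log K\le\Gamma^7<\sqrt K$.

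*Summing.* By (12), the functions $G$ of the first $J-1$ epochs sum to at least $W_J-JB$. By (11), the last epoch contributes at least $-W_J$. So the second phase has regret at most $JB$ against $\Pi$. Lemma 11, applied in the true MDP, extends this to all policies at an additional cost of $1$.

By Corollary 6(a), the first phase has length
$$N\le\Gamma^{O(1)}\min\{(K/B)^{3/2},AK/B\}\le\Gamma^{O(1)}\min\{K^{3/5},\sqrt{AK}\}.$$
Thus $\mathcal R_K\le HN+\Gamma^7B+2H+1$, as required. ∎

## Appendix C. Auxiliary Lemmas

The first lemma is the policy discretization argument of Liu, Wei and Zimmert (2023, Lemma 4), stated for individual states.

**Lemma 11.** *Let $\Pi$ be the class of greedy policies whose parameters lie in an $r$-net of the unit ball. In any linear MDP, a function $U(\pi)=u_0+\langle u,\phi^\pi\rangle$ can be written as*
$$U(\pi)=\min_{\pi'}U(\pi')+\mathbb E^\pi\sum_h\mathrm{gap}(s_h,a_h),\qquad\mathrm{gap}\ge0.$$
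*Some $\bar\pi\in\Pi$ has $\mathrm{gap}(s,\bar\pi(s))\le4\sqrt dH\|u\|r$ at every state.*

**Proof.** The optimal action-value function for the costs $\phi^\top u_h$ is $\phi^\top w_h$, with $\|w_h\|\le2\sqrt dH\|u\|$. Let $\mathrm{gap}(s,a)=\phi(s,a)^\top w_h-\min_{a'}\phi(s,a')^\top w_h$, and telescope. Rounding $w_h/\|w_h\|$ to the net gives a greedy action with gap at most $2\|w_h\|r$. If $w_h=0$, any net point will do. ∎

**Lemma 12 (Minkowski–Radon).** *If $\mathcal Y$ is a convex body of dimension $D-1$ with centroid $\bar y$, then for each $y\in\mathcal Y$ there is $y'\in\mathcal Y$ with $\bar y=\frac1Dy+(1-\frac1D)y'$.*

**Lemma 13 (Exp3.P; Bubeck and Cesa-Bianchi, 2012, Theorem 3.2).** *For $n$ arms, $K$ rounds and adaptively chosen losses in $[0,H]$, Exp3.P can be tuned to have regret $O(H\sqrt{nK\log(n/\delta)})$ with probability at least $1-\delta$.*

Padding with zero losses gives the same bound for any initial segment of the rounds. We use it with $\delta=K^{-5}$.
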